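\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\glo}{\underline{g}}
\newcommand{\ghi}{\overline{g}}

\title{Sharp Regret Bounds for Multi-Agent Combinatorial Bandits\\ with Recovery and Habituation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a decision maker who serves $C$ of $m$ agents in each of $n$ periods and must learn how each agent's response evolves. For this model, \citet{adams} state a regret bound of order $C|\cS|\log(n)/\delta^2$, where $|\cS|\ge\binom mC$ counts the feasible allocations and $\delta$ is a separation constant. We give a policy with regret $O(m\log(mn)/\delta)$ against the oracle used in their analysis. The same policy has guarantees that require no separation. If the reward gap is $\Delta$, each agent has $N$ possible behaviors at resolution $\Delta/100$, and $K=N/\Delta$, then its regret is $O(mK\log(e\sqrt n/K))$ for $K\le\sqrt n$ and $O\big(m\sqrt{n\log(eK/\sqrt n)}\big)$ otherwise. It uses neither $\Delta$ nor $\delta$. Over a broad range of parameters we prove lower bounds that match these rates up to a universal constant, except in a narrow window where a factor $\sqrt{\log\log n}$ remains. The lower bounds also show that the separation constant in the earlier theorem has to be redefined.
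\end{abstract}

\section{Introduction}

Many service systems allocate a scarce resource among individuals whose response depends on how they have been treated before. Repeated contact can weaken the effect of an intervention, and a pause can restore it. The planner faces two difficulties. First, there are exponentially many ways to choose whom to serve. Second, an individual's state keeps changing, so a long record of past responses may say little about the present one.

\citet{adams} formalize this problem as Combinatorial Bandits with Recovery and Habituation (COBRAH). Their main theorem is a logarithmic regret bound under semi-bandit feedback. It pays for the first difficulty with a factor equal to the number of allocations. It avoids the second through a separation constant, which ties present prediction errors to past observations. We show that the first cost is unnecessary, and we quantify the second.

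\subsection{Application to Community Health Programs}

The motivating application in \citet{adams} is the scheduling of visits by community health workers. Their cohort has 378 participants. Even with only 18 visits per period, there are more than $10^{30}$ allocations, so a bound proportional to this number is uninformative at any realistic horizon. A planner needs a guarantee that is proportional to the size of the cohort and that remains meaningful before the logarithmic regime begins.

\subsection{Contributions}

Our results are expressed through the rate function
\begin{equation}\label{eq:phi}
\Phi(n,K)=\begin{cases}K\log(e\sqrt n/K),& K\le\sqrt n,\\[2pt] \sqrt{n\log(eK/\sqrt n)},&K\ge\sqrt n.\end{cases}
\end{equation}
It increases with $K$, while $\Phi(n,K)/K$ decreases. We make three contributions.
\begin{enumerate}
\item We reduce the factor $C|\cS|$ in the COBRAH bound to $m$, and the dependence on the separation constant from $\delta^{-2}$ to $\delta^{-1}$ (Theorem~\ref{thm:upper}(a)). When divergences are quadratic in the reward differences, the bound improves from order $C|\cS|m^4\log(n)/\Delta^4$ to $m\log(mn)/\Delta$.
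\item We remove the need for separation. The same policy has regret $O(m\Phi(n,K))$, without knowing the gap (Theorem~\ref{thm:upper}(b)). With no gap at all, its regret is $O(m\sqrt{dn\log n})$, where $d$ is the number of unknowns per agent.
\item We prove lower bounds that match both branches of \eqref{eq:phi}, including their logarithms, under the conditions of Theorem~\ref{thm:lower}.
\end{enumerate}

\section{Literature review}

Two streams of work bear on these results: bandits with habituation and recovery (Section~\ref{sec:lit1}) and bandits with general reward classes (Section~\ref{sec:lit2}). Section~\ref{sec:lit3} records the sources of our techniques.

\subsection{Bandits with habituation and recovery}\label{sec:lit1}

\citet{mintz} introduced the model with one selection per period and analyzed an upper confidence bound (UCB) policy. \citet{he} added knapsack constraints. \citet{li} gave a Bayesian regret bound of order $n^{3/4}$, up to logarithms, for Thompson sampling under a bi-Lipschitz condition. \citet{adams} combined the model with the combinatorial bandits of \citet{chen}. For stationary rewards and a cardinality constraint, regret $O(m\log(n)/\Delta)$ is known \citep{kveton}. Our results recover this order under quadratic separation and show that it is unattainable in general.

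\subsection{Bandits with general reward classes}\label{sec:lit2}

By treating past decisions as a context, one can view COBRAH as a contextual bandit. If each agent has $N$ possible behaviors, the reward class $\mathcal F$ has $N^m$ members. \citet{qin} obtain regret $O(\sqrt{Cmn\log|\mathcal F|})$ for contextual semi-bandits, which here is $O(m\sqrt{Cn\log N})$. Our gap-free bound is smaller by a factor $\sqrt C$.

With one selection per period, \citet{fr} show that a gap alone does not give logarithmic regret for large classes. \citet{frsx}, refining \citet{russo}, bound the regret of UCB by the eluder dimension times $\log|\mathcal F|/\Delta$, up to logarithms, and prove related lower bounds. \citet{sekhari} obtain square-root and gap-dependent bounds from one algorithm, under preference feedback. On the class above, these gap-dependent bounds can grow quadratically in $m$ or faster. In contrast, our bound is linear in $m$ for every capacity, and it tracks the transition between the two regimes without hidden logarithms. A bound such as Theorem~\ref{thm:upper}(a) alone can be derived by optimism. The main work here is to obtain the rate $\Phi$, and to obtain all the guarantees from one policy.

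\subsection{Related techniques}\label{sec:lit3}

We decouple the agents with a price, in the spirit of \citet{whittle}. Each agent then faces a noisy form of apple tasting \citep{helmbold}. Our selection rule is a one-sided, multiscale form of inverse gap weighting \citep{abe,fr}. The estimator in Lemma~\ref{lem:forecast}, which we believe is new, uses defensive forecasting \citep{vovk}. It trades declared uncertainty against undeclared errors, as \citet{sayedi} do without noise. Cascades of accuracy levels go back to \citet{auer}, and switching on cumulative confidence width appears in \citet{sekhari}. We also use the exchange argument of \citet{kveton} and gap clipping as in \citet{simchowitz}. Lemma~\ref{lem:lik} follows a standard likelihood argument \citep{zhang}. Our periodic lower bound construction adapts those of \citet{fr} and \citet{frsx}.

\section{Model description}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:old} describes the existing guarantee, and Section~\ref{sec:prelim} introduces two estimation tools.

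\subsection{The COBRAH Model}\label{sec:model}

There are $m$ arms, a capacity $1\le C<m$, and a known horizon $n$. In period $t$ the decision maker selects a super-arm $S_t$ from the family $\cS$ of sets of at most $C$ arms. Put $y_{i,t}=\one\{i\in S_t\}$ and $T_{i,t}=\sum_{s\le t}y_{i,s}$. Arm $i$ has a parameter $\theta_i\in\Theta$ and a state $x_{i,t}\in\cX$, with known dynamics $x_{i,t+1}=f_i(\theta_i,x_{i,t},y_{i,t})$. The sets $\Theta\subset\mathbb R^{d_\theta}$ and $\cX\subset\mathbb R^{d_x}$ are compact and convex. Let $d=d_\theta+d_x$, and let $D$ be the diameter of $\Theta\times\cX$.

A selected arm reveals a reward $r_{i,t}$ with density $p(\cdot\mid\theta_i,x_{i,t})$ and mean $g(\theta_i,x_{i,t})$. The pair $z_i=(\theta_i,x_{i,1})$ is unknown and lies in a known compact set $\cZ_i\subseteq\Theta\times\cX$. \citet{adams} take $\cZ_i=\Theta\times\cX$. An \emph{instance} is a choice of $(z_1,\dots,z_m)$. We write $p_{i,t}(\cdot\mid z)$ and $g_{i,t}(z)$ for the density and mean that arm $i$ would have in period $t$, after the decisions actually taken, if $z_i$ were $z$. With $g_{i,t}=g_{i,t}(z_i)$, the regret is
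\begin{equation}\label{eq:regret}
R(n)=\sum_{t=1}^n\Big(\max_{S\in\cS}\sum_{i\in S}g_{i,t}-\sum_{i\in S_t}g_{i,t}\Big).
\end{equation}

The oracle in \eqref{eq:regret} acts in the states that the policy has reached. This is the comparison made in the proofs of \citet{adams}. Their displayed semi-bandit definition instead lets the oracle follow its own trajectory. The two notions agree when the dynamics ignore the decisions, but in general no policy has sublinear regret in the second sense.

To see this, take $m=2$, $C=1$, and $\{\theta_1,\theta_2\}=\{1/2,1\}$. Let each state $(x,x')\in[0,1]^2$ start at $(1,1)$. It moves to $(x,0)$ if the arm is selected and to $(\min\{x,1-x'\},0)$ otherwise. Rewards are Bernoulli with mean $(1+2\theta x)/4$. A policy that skips the better arm in period 1 loses at least $1/4$ in every period. Every policy does so with probability at least $1/2$ on one of the two instances.

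\subsection{Technical Assumptions}\label{sec:ass}

We use the assumptions of \citet{adams}, except that we need neither log-concavity nor Lipschitz continuity in the reward.

\begin{assumption}\label{a:noise}
The function $g$ takes values in $[0,1]$. Given the past and $S_t$, each observed reward $r_{i,t}$ has density $p(\cdot\mid\theta_i,x_{i,t})$ and is sub-Gaussian with parameter 1.
\end{assumption}

The constants fix the units. If the means lie in $[0,G]$ and the sub-Gaussian parameter is $\sigma$, divide the rewards by $\max\{G,\sigma\}$. Rewards within a period may be dependent.

\begin{assumption}\label{a:lip}
On $\Theta\times\cX$, the function $g$ is $L_g$-Lipschitz and each $f_i(\cdot,\cdot,y)$ is 1-Lipschitz.
\end{assumption}

This assumption limits the number of distinguishable behaviors. Call $H\subseteq\cZ_i$ an \emph{$\epsilon$-cover} if each $z\in\cZ_i$ has some $h\in H$ with $|g_{i,t}(z)-g_{i,t}(h)|\le\epsilon$ for all $t\le n$ and all decision sequences. Let $N(\epsilon)$ be the least integer such that every arm has an $\epsilon$-cover of at most that size.

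By induction, $\|x_t-x'_t\|^2\le\|x_1-x_1'\|^2+(t-1)\|\theta-\theta'\|^2$, so $z\mapsto(\theta,x_t)$ is $\sqrt n$-Lipschitz. A subset of $\mathbb R^d$ with diameter $D$ has an $r$-net of size at most $(1+2D/r)^d$. Hence
\begin{equation}\label{eq:cover}
N(\epsilon)\le(1+2L_gD\sqrt n/\epsilon)^d .
\end{equation}
The factor $\sqrt n$ disappears if the dynamics do not involve $\theta$, as in \citet{mintz}. The exponent becomes $d_\theta$ if the initial states are known.

\begin{assumption}\label{a:lik}
The densities have a common support, and $\log p(r\mid\cdot)$ is $L_f$-Lipschitz on $\Theta\times\cX$ for each $r$ in that support.
\end{assumption}

Among our upper bounds, only Theorem~\ref{thm:upper}(a) needs this assumption.

\subsection{Background on the Existing Guarantee}\label{sec:old}

An instance \emph{has gap} $\Delta\in(0,1]$ if, in every period and after any decisions, each set of $C$ arms is either optimal or suboptimal by at least $\Delta$. Ties are allowed. The trajectory Kullback--Leibler divergence of \citet{mintz} is
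\[
\KL_{i,t}(z)=\sum_{s<t}y_{i,s}\,\KL\big(p_{i,s}(\cdot\mid z_i)\,\|\,p_{i,s}(\cdot\mid z)\big).
\]
The main theorem of \citet{adams} states that their UCB policy satisfies
\begin{equation}\label{eq:old}
\E[R(n)]\le CL_gD\,|\cS|\Big(\frac{4B^2\log n}{\delta_{\min}^2}+\frac{m^2\pi^2}{3}\Big).
\end{equation}
Here $B$ is bounded in terms of the dimensions, diameters, Lipschitz constants, and noise level. The constant $\delta_{\min}$ is the smallest average trajectory divergence between two \emph{arms} whose current means differ by at least $\Delta/(2m)$.

Their proof infers a large divergence from a large estimation error. That step requires the minimum to range over all candidate parameters, and not only over those of the other arms. We therefore define
\begin{equation}\label{eq:delta}
\delta(\epsilon)=\inf\Big\{\frac{\KL_{i,t}(z)}{T_{i,t-1}}:\ z\in\cZ_i,\ |g_{i,t}(z)-g_{i,t}|\ge\epsilon,\ T_{i,t-1}\ge1\Big\},
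\end{equation}
where the infimum also ranges over arms, periods, and decision sequences. This function is nondecreasing and may vanish. Corollary~\ref{cor}(iii) shows that no policy satisfies \eqref{eq:old} with the literal $\delta_{\min}$. We compare our results with \eqref{eq:old} after replacing $\delta_{\min}$ by $\delta(\Delta/(2m))$.

\subsection{Preliminaries and Concentration Inequalities}\label{sec:prelim}

Our first tool is a likelihood confidence interval. Put
\[
\beta_0=\log(2mn)+d\log(1+2L_fDn^2),\qquad \beta=(2+L_fD)(3\beta_0+2)+1.
\]
Let $\Lambda_{i,t}(z)=\sum_{s<t}y_{i,s}\log p_{i,s}(r_{i,s}\mid z)$ and
$\cZ_{i,t}=\{z\in\cZ_i:\Lambda_{i,t}(z)\ge\max_{\cZ_i}\Lambda_{i,t}-\beta_0-1\}$. Let $\glo_{i,t}$ and $\ghi_{i,t}$ be the minimum and maximum of $g_{i,t}(\cdot)$ over $\cZ_{i,t}$.

\begin{lemma}[Likelihood intervals]\label{lem:lik}
Let $E_t$ be the event that, for all $i$ and all $s\le t$, we have $z_i\in\cZ_{i,s}$ and $\KL_{i,s}(z)\le\beta$ for every $z\in\cZ_{i,s}$. Under Assumptions~\ref{a:noise}--\ref{a:lik}, $\P(E_n)\ge1-1/n$.
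\end{lemma}

If Assumption~\ref{a:lik} is unavailable, we set $[\glo_{i,t},\ghi_{i,t}]=[0,1]$ and let $E_t$ be the sure event. In either case, $E_t$ is determined before period $t$ and implies $g_{i,t}\in[\glo_{i,t},\ghi_{i,t}]$.

Our second tool is an interval that is allowed to miss the mean. Fix an arm and omit its index. Given $\epsilon,u>0$, the \emph{$(\epsilon,u)$-forecaster} takes an $\epsilon$-cover $H$ with $|H|\le N(\epsilon)$ and weights $w_1(h)=1/u$. In period $t$, let $I_t(h)=[g_t(h)-\epsilon,g_t(h)+\epsilon]\cap[0,1]$. Choose $v_t\in[0,1]$ so that
\begin{equation}\label{eq:balance}
\sum_{h\in H}\frac{w_t(h)}{1+w_t(h)}\,\xi_t(h)=0,\qquad\text{where }\xi_t(h)=\proj_{I_t(h)}(v_t)-v_t .
\end{equation}
The sum is continuous in $v_t$, nonnegative at 0, and nonpositive at 1, so we may take its smallest root. With the convention $\max\emptyset=0$, the forecaster reports
\[
b_t=\max\{|\xi_t(h)|:w_t(h)\ge1\},\qquad J_t=[v_t-b_t-2\epsilon,\ v_t+b_t+2\epsilon]\cap[0,1].
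\]
If the arm is selected, it multiplies each weight by $\exp\{\xi_t(h)(r_t-v_t)/8-\xi_t(h)^2/16\}$. Otherwise the weights are unchanged.

\begin{lemma}[Width against error]\label{lem:forecast}
Let $\eta_t$ be the distance from $g_t$ to $J_t$. Under Assumption~\ref{a:noise}, for every policy,
\[
\E\sum_{t=1}^ny_tb_t^2\le100\,N(\epsilon)\log(1+1/u),\qquad \E\sum_{t=1}^ny_t\eta_t^2\le40\log(1+u).
\]
\end{lemma}

The proof tracks the potentials $\sum_h\log(1+w_t(h))$ and $\log(1+1/w_t(h^*))$, where $h^*$ covers the true parameter. Neither bound carries a factor $\log n$ or $\log N(\epsilon)$. This is what leads to the logarithms in \eqref{eq:phi}.

\section{A Policy for Optimizing COBRAH}

We now present the policy and its regret bound. This section contains proof sketches, and the complete arguments are in the Electronic Companion.

\subsection{Priced-Index Algorithm}

Each arm runs one forecaster at each of several levels. For $k=0,1,\dots$, put
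\[
\gamma_k=n/2^k,\qquad u_k=\exp(4^k/n)-1 .
\]
Let $\epsilon_k$ be the smallest $\epsilon$ in the grid $\mathcal E=\{1,1/2,\dots,1/\lfloor\sqrt n\rfloor\}$ with $N(\epsilon)/\epsilon\le\sqrt{nu_k}$. It exists because $N(1)=1\le nu_k$. We use the levels up to the first $k$ with $\epsilon_k=\min\mathcal E$.

Denote the output of the $(\epsilon_k,u_k)$-forecaster of arm $i$ by $b_{i,t,k}$ and $J_{i,t,k}$. Level $k$ is \emph{active} for arm $i$ in period $t$ if
\[
\sum_{s<t}y_{i,s}(\ghi_{i,s}-\glo_{i,s})\ge2^k .
\]

\begin{algorithm}[Priced index]\label{alg}
In each period $t=1,\dots,n$:
\begin{enumerate}
\item For each arm $i$, start from $U=1$ and visit its active levels in decreasing order of $k$. If $b_{i,t,k}>\epsilon_k$, replace $U$ by $\max J_{i,t,k}$. Otherwise replace $U$ by its projection onto $J_{i,t,k}$. Let $U_{i,t}$ be the projection of the final value onto $[\glo_{i,t},\ghi_{i,t}]$.
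\item With $k$ ranging over all levels, define
\[
\Gamma_{i,t}(\lambda)=\max\Big\{n(\lambda-\ghi_{i,t})_+,\ \max_k\gamma_k(\lambda-U_{i,t}-6\epsilon_k)_+\Big\}.
\]
Find the smallest price $\lambda_t\ge0$ at which the numbers $q_{i,t}=1/(1+\Gamma_{i,t}(\lambda_t))$ sum to $C$.
\item Select a random set of exactly $C$ arms that contains arm $i$ with probability $q_{i,t}$.
\item Update the likelihood and all forecasters, active or not, of each selected arm.
\end{enumerate}
\end{algorithm}

The price exists because the sum in Step 2 is continuous, equals $m$ at zero, and tends to zero. Step 3 can use systematic sampling \citep{madow}. Partition $[0,C)$ into intervals of lengths $q_{i,t}$, draw $\zeta$ uniformly from $[0,1)$, and select the intervals that contain $\zeta,\zeta+1,\dots,\zeta+C-1$. No step enumerates super-arms.

\subsection{Priced-Index Regret}

Throughout, $c$ and $c'$ denote positive universal constants whose values may change.

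\begin{theorem}[Regret bound]\label{thm:upper}
Under Assumptions~\ref{a:noise} and~\ref{a:lip}, Algorithm~\ref{alg} satisfies all of the following.
\begin{enumerate}
\item[(a)] If Assumption~\ref{a:lik} holds, then on every instance with gap $\Delta$,
\[
\E[R(n)]\le85m\Big(1+\beta\int_0^1\frac{\mathrm d\epsilon}{\delta(\max\{\epsilon,\Delta/4\})}\Big)\le85m\Big(1+\frac{\beta}{\delta(\Delta/4)}\Big).
\]
\item[(b)] On every instance with gap $\Delta$,
\[
\E[R(n)]\le c\,m\,\Phi\big(n,\ N(\Delta/100)/\Delta\big).
\]
\item[(c)] On every instance, $\E[R(n)]\le c\,m\sqrt{n\log\big(eN(n^{-1/2})\big)}$.
\end{enumerate}
\end{theorem}

Part (a) is the direct counterpart of \eqref{eq:old}, since $\beta=O(\log(mn))$ for fixed $d,D,L_f$, and $\delta(\Delta/4)\ge\delta(\Delta/(2m))$. If $\delta(\epsilon)\ge\mu\epsilon^2$, the integral is at most $8/(\mu\Delta)$. Parts (b) and (c) hold even when $\delta$ vanishes.

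The theorem follows from two propositions. The first divides the regret among the arms. An arm is charged when it is skipped although its mean exceeds the price, or selected although its mean is below the price. For a tolerance $a\ge0$, define
\[
\ell_{i,t}(a)=(1-y_{i,t})(g_{i,t}-\lambda_t-a)_++y_{i,t}(\lambda_t-g_{i,t}-a)_+,\qquad
\cL_i(a)=\E\sum_{t=1}^n\one\{E_t\}\,\ell_{i,t}(a).
\]

\begin{proposition}[Decomposition by arm]\label{prop:dec}
For every $a\ge0$, we have $\E[R(n)]\le C+2Cna+\sum_i\cL_i(a)$. On an instance with gap $\Delta$, we also have $\E[R(n)]\le C+2\sum_i\cL_i(\Delta/4)$.
\end{proposition}

The proof pairs each wrongly selected arm with an omitted optimal arm and inserts the price between their means. Each arm belongs to at most one pair, which removes the factor $C|\cS|$. It remains to bound the charge to one arm.

\begin{proposition}[Expected charge per arm]\label{prop:arm}
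For every arm $i$:
\begin{enumerate}
\item[(i)] $\cL_i(24\epsilon)\le c\,\Phi(n,N(\epsilon)/\epsilon)$ for all $\epsilon\in[n^{-1/2},1]$.
\item[(ii)] Under Assumption~\ref{a:lik}, $\cL_i(a)\le42V(a)$ for all $a\in(0,1]$, where
\[
V(a)=1+\beta\int_0^1\frac{\mathrm d\epsilon}{\delta(\max\{\epsilon,a\})}.
\]
\end{enumerate}
\end{proposition}

We sketch the argument. At a level with parameters $\epsilon,u,\gamma$, random exploration costs $n/\gamma$. By Lemma~\ref{lem:forecast}, intervals that miss the mean cost order $\gamma\log(1+u)$. Wide intervals cost order $K\log(1+1/u)$, where $K=N(\epsilon)/\epsilon$. With $u=K^2/n$ and the best $\gamma$, the total has order $\Phi(n,K)$. Step 1 lets coarse levels overrule fine ones, so levels finer than the tolerance of interest add no cost. For (ii), separation shrinks the likelihood interval before any expensive level becomes active.

\section{Lower Bounds for COBRAH}

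We next show that the rate $m\Phi$ cannot be improved in general. The construction uses dynamics that ignore the decisions, so it applies to both notions of regret in Section~\ref{sec:model}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\Delta\le1/100$, let $\bar N\ge m/C$ be an integer, and put $K=\bar N/\Delta$. Suppose that $m\Phi(n,K)\le Cn\Delta$. There is a Bernoulli model with $L_g=1$, $L_f=3$, and $|\cZ_i|\le\bar N$, whose dynamics involve neither $\theta$ nor $y$ and whose instances all have gap $\Delta$, such that every policy satisfies, on some instance,
\[
\E[R(n)]\ge c'(m-C)\cdot\begin{cases}\Phi(n,K),&K\le\sqrt n\ \text{ or }\ K\ge10^4\sqrt n\log^2(en),\\ \sqrt n,&\text{otherwise.}\end{cases}
\]
With $Q=\lfloor1/(2\Delta)\rfloor$, one can take $\Theta=[0,1]^{d_\theta}$ and let $\cX$ be a product of $d_x/2$ unit discs, whenever $Q^{d_\theta}\ge\bar N$ and $Q^{d_x/2}\ge n$. If $K\le\sqrt n$, the last condition can be replaced by $Q^{d_x/2}\ge\bar N$.
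\end{theorem}

The condition $m\Phi\le Cn\Delta$ says that learning costs no more than losing $\Delta$ on every selection. It holds automatically when $K\le\sqrt n$, because then $\Phi\le\sqrt n$ and $m\le C\bar N\le C\Delta\sqrt n$. For $C\le0.9m$, the first case matches Theorem~\ref{thm:upper}(b) up to a universal constant. In the second case the two bounds differ by a factor $O(\sqrt{\log\log n})$.

In the proof, an arm's parameter determines the periods in which it is worth selecting. For small $K$ these sets of periods are disjoint, so each must be tested separately. For large $K$ they are sparse random sets, and no small collection of observations tests many of them.

\begin{corollary}\label{cor}
Let $\cZ_i=\Theta\times\cX$. The lower bounds below hold in some model with $L_g=1$ and $D\le\sqrt{2d}$, for all $n$ that are large in terms of the other parameters.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} has regret at most $cm\sqrt{dn\log(e+L_gDn)}$. For $d\ge9$, every policy has worst-case regret at least $c'(m-C)\sqrt{dn\log n}$.
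\item[(ii)] If the dynamics do not involve $\theta$, then on instances with gap $\Delta$ the regret of Algorithm~\ref{alg} is at most $cm\Delta^{-1}(1+200L_gD/\Delta)^d\log(en)$. For $d=3d_\theta$, $\Delta\le1/100$, and $Q^{d_\theta}\ge m/C$, every policy has regret at least $c'(m-C)\Delta^{-1}Q^{d_\theta}\log n$ on some such instance.
\item[(iii)] No policy satisfies \eqref{eq:old} on all instances when $\delta_{\min}$ compares only the true arms.
\end{enumerate}
\end{corollary}

If the initial states are known, the exponent in the upper bound of (ii) becomes $d_\theta$ and the lower bound is unchanged. The power $\Delta^{-(d_\theta+1)}$ is then exact.

\section{Managerial Implications and Extensions}

The analysis has three implications for planning.
\begin{enumerate}
\item \emph{The worst-case cost of learning is proportional to the size of the cohort.} In Theorem~\ref{thm:upper}(b) and (c), the bound per participant depends on neither the number of participants nor the capacity.
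\item \emph{Participants can be modeled separately.} Each index uses one participant's data. A single price is enough to coordinate them and meet the capacity exactly in every period.
\item \emph{A logarithmic guarantee may take a long time to apply.} Without separation, the worst-case transition occurs near $n=K^2$. Shorter programs should be assessed with the square-root bound.
\end{enumerate}
Our bounds are statistical. The constants are not optimized, and the covers can be exponential in $d$, although the number of forecasters is linear in $m$. We have not evaluated the policy empirically.

\section{Conclusion}

We gave one policy for COBRAH whose regret is linear in the number of agents, adapts to the gap and to separation, and is minimax optimal over a broad range of parameters. We have not determined the exact rate in the window $\sqrt n<K<10^4\sqrt n\log^2(en)$, or outside the conditions of Theorem~\ref{thm:lower}. The exact power of $1/\Delta$ for unknown initial states also remains open.

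\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\textbf{Electronic Companion}\end{center}

\section{Proofs of Theoretical Results}

\subsection{Lemma~\ref{lem:lik}}

\begin{proof}
For each arm, take a Euclidean net of $\cZ_i$ with radius $1/(L_fn^2)$ and at most $(1+2L_fDn^2)^d$ points. The map $z\mapsto(\theta,x_s)$ is $\sqrt n$-Lipschitz, so the log-densities at $z$ and at its nearest net point $h$ differ by at most $1/n$ in every period. Thus
\begin{equation}\label{eq:net}
|\Lambda_{i,t}(z)-\Lambda_{i,t}(h)|\le1,\qquad|\KL_{i,t}(z)-\KL_{i,t}(h)|\le1 .
\end{equation}

For a net point $h$, let $\chi_s(h)=1-\int\sqrt{p_{i,s}(\cdot\mid z_i)\,p_{i,s}(\cdot\mid h)}$. The exponentials of the processes
\[
\Lambda_{i,t}(h)-\Lambda_{i,t}(z_i)\qquad\text{and}\qquad\tfrac12\big(\Lambda_{i,t}(h)-\Lambda_{i,t}(z_i)\big)+\sum_{s<t}y_{i,s}\chi_s(h)
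\]
are supermartingales that start at 1. For the second process this follows from $1-\chi\le e^{-\chi}$. By Ville's inequality, each process ever exceeds $\beta_0$ with probability at most $e^{-\beta_0}$. By a union bound, with probability at least $1-1/n$ both stay at most $\beta_0$ for every arm and net point. We work on this event.

The first process and \eqref{eq:net} give $\max\Lambda_{i,t}\le\Lambda_{i,t}(z_i)+\beta_0+1$, so $z_i\in\cZ_{i,t}$. If $z\in\cZ_{i,t}$ has nearest net point $h$, then $\Lambda_{i,t}(h)\ge\Lambda_{i,t}(z_i)-\beta_0-2$. The second process then gives $2\sum_{s<t}y_{i,s}\chi_s(h)\le3\beta_0+2$.

For densities with $\log(p/p')\le G$, we have $\KL(p\|p')\le(2+G)\int(\sqrt p-\sqrt{p'})^2$ \citep[Lemma~4]{yang}. Here $G=L_fD$ and the integral equals $2\chi_s(h)$. Hence $\KL_{i,t}(h)\le\beta-1$, and \eqref{eq:net} gives $\KL_{i,t}(z)\le\beta$.
\end{proof}

\subsection{Lemma~\ref{lem:forecast}}

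\begin{proof}
Condition on the past and on a super-arm $S_t$ that contains the arm, and omit $t$. Let $\phi_h$ be the multiplier of $w(h)$, and put $\alpha_h=w(h)/(1+w(h))$. We have $|\xi(h)|\le1$ and $|g-v|\le1$. By Assumption~\ref{a:noise},
\[
\E\phi_h\le\exp\Big(\frac{\xi(h)(g-v)}8-\frac{7\xi(h)^2}{128}\Big)\le1+\frac{\xi(h)(g-v)}8-\frac{\xi(h)^2}{50}.
\]
The second step uses $e^x\le1+x+x^2$ for $|x|\le23|\xi(h)|/128$, together with $7/128-(23/128)^2\ge1/50$.

The increment of $\sum_h\log(1+w(h))$ equals $\sum_h\log(1+\alpha_h(\phi_h-1))$. By $\log(1+x)\le x$ and \eqref{eq:balance}, its expectation is at most
\[
-\frac1{50}\sum_h\alpha_h\xi(h)^2\le-\frac{b^2}{100},
\]
since $\alpha_h\ge1/2$ whenever $w(h)\ge1$. This potential is nonnegative, starts at a value of at most $N(\epsilon)\log(1+1/u)$, and changes only when the arm is selected. Summing over periods proves the first bound.

Let $h^*$ cover the true parameter, so that $g\in I(h^*)$, and write $\xi^*=\xi(h^*)$. Since $v+\xi^*$ is the point of $I(h^*)$ closest to $v$, we have $\xi^*(g-v)\ge(\xi^*)^2$ and $|g-v|\le|\xi^*|+2\epsilon$. The first inequality gives
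\[
\E[1/\phi_{h^*}]\le\exp\Big(-\frac{\xi^*(g-v)}8+\frac{9(\xi^*)^2}{128}\Big)\le\exp\Big(-\frac{7(\xi^*)^2}{128}\Big)\le1-\frac{(\xi^*)^2}{20}.
\]
The second gives $\eta\le|\xi^*|\one\{w(h^*)<1\}$.

The increment of $\log(1+1/w(h^*))$ equals $\log(1+(1-\alpha_{h^*})(1/\phi_{h^*}-1))$. Its expectation is at most $-(1-\alpha_{h^*})(\xi^*)^2/20\le-\eta^2/40$. This potential is nonnegative and starts at $\log(1+u)$, which proves the second bound.
\end{proof}

\subsection{Proposition~\ref{prop:dec}}

\begin{proof}
Periods in which $E_t$ fails contribute at most $Cn\,\P(E_n^c)\le C$ in expectation. In any other period, choose an optimal set $S_t^*$ of size $C$, which is possible because the means are nonnegative. Pair the arms of $S_t\setminus S_t^*$ with those of $S_t^*\setminus S_t$. For a pair with $i\in S_t$ and $j\in S_t^*$,
\[
0\le g_{j,t}-g_{i,t}=(g_{j,t}-\lambda_t)+(\lambda_t-g_{i,t})\le2a+\ell_{j,t}(a)+\ell_{i,t}(a).
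\]
There are at most $C$ pairs, and summing gives the first bound.

On an instance with gap $\Delta$, exchanging $j$ for $i$ in $S_t^*$ shows that $g_{j,t}-g_{i,t}$ is zero or at least $\Delta$. With $a=\Delta/4$, in both cases $g_{j,t}-g_{i,t}\le2\ell_{j,t}(a)+2\ell_{i,t}(a)$. This gives the second bound.
\end{proof}

\subsection{Proposition~\ref{prop:arm}}

\begin{proof}
Fix an arm and a period in which $E_t$ holds, and omit both indices. Write $b_j$ and $J_j$ for the output of level $j$, and $\eta_j$ for the distance from $g$ to $J_j$. Given the past, the expected charge is
\begin{equation}\label{eq:charge}
q\,\Gamma(\lambda)(g-\lambda-a)_++q\,(\lambda-g-a)_+ ,
\end{equation}
because $1-q=q\Gamma(\lambda)$. When we take expectations, a factor $q$ that multiplies a quantity determined by the past can be replaced by $y$. Also, $\gamma_j\log(1+u_j)=2^j=n/\gamma_j$.

\medskip\noindent\emph{Accuracy of the index.} We claim that, for every level $k$,
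\begin{align}
g-U&\le6\epsilon_k+\max\{\eta_j:j\le k,\ j\text{ active}\},\label{eq:low}\\
U-g&\le6\epsilon_k+\max_{j\le k}\big(\eta_j+6b_j^2/\epsilon_j\big)\qquad\text{if $k$ is active.}\label{eq:high}
\end{align}
The length of $J_j$ is at most $2b_j+4\epsilon_j$. This is at most $6\epsilon_j$ if $b_j\le\epsilon_j$, and at most $6b_j^2/\epsilon_j$ otherwise. Moreover, $\max J_j\ge g-\eta_j$ and $\min J_j\le g+\eta_j$. Hence, if level $j$ changes the running value from $U'$ to $U''$, then
\begin{equation}\label{eq:step}
\min\{U',\,g-\eta_j\}\le U''\le\max\{U',\,g+\eta_j+6b_j^2/\epsilon_j\}.
\end{equation}

Suppose that $k$ is active. Just after level $k$ is visited, the running value lies in $J_k$, and it equals $\max J_k$ if $b_k>\epsilon_k$. It therefore satisfies \eqref{eq:low} and \eqref{eq:high}. By \eqref{eq:step}, the levels $j<k$ preserve both bounds. If $k$ is inactive, all active levels are below $k$, and \eqref{eq:low} follows from \eqref{eq:step} because the starting value is $1\ge g$. The final projection is onto an interval containing $g$, so it increases neither $(g-U)_+$ nor $(U-g)_+$. This proves the claim.

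\medskip\noindent\emph{Part (i): the charge at one level.} Fix a level $k$ and let $a=12\epsilon_k$. Suppose that the first term of \eqref{eq:charge} is positive. Then $\lambda<g\le\ghi$, so $\Gamma(\lambda)=\gamma_l(\lambda-U-6\epsilon_l)>0$ for some level $l$. By $xx'\le(x+x')^2/4$,
\begin{equation}\label{eq:skip}
q\,\Gamma(\lambda)(g-\lambda-a)\le\frac{q\gamma_l}4\,(g-U-6\epsilon_l-a)_+^2 .
\end{equation}
Apply \eqref{eq:low} at level $\min\{k,l\}$, and use $\gamma_l\le\gamma_j$ for $j\le l$. The right side of \eqref{eq:skip} is then at most $\frac q4\sum_{j\le k}\gamma_j\eta_j^2$.

The second term of \eqref{eq:charge} is at most
\[
q(\lambda-U-6\epsilon_k)_++q(U-g-6\epsilon_k)_+\le\frac1{\gamma_k}+q(U-g-6\epsilon_k)_+ .
\]
If $k$ is inactive, we use $U-g\le\ghi-\glo$. If it is active, we use \eqref{eq:high} and $\eta_j\le1/(4\gamma_j)+\gamma_j\eta_j^2$. Altogether, \eqref{eq:charge} is at most
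\[
\frac1{\gamma_k}+q(\ghi-\glo)\one\{k\text{ inactive}\}+\sum_{j\le k}\Big(\frac1{4\gamma_j}+\frac54q\gamma_j\eta_j^2+\frac{6qb_j^2}{\epsilon_j}\Big).
\]
The sum of $y(\ghi-\glo)$ over the periods in which $k$ is inactive is at most $2^k+1$. Lemma~\ref{lem:forecast} and $N(\epsilon_j)/\epsilon_j\le\sqrt{nu_j}$ now give
\begin{equation}\label{eq:sum}
\cL_i(12\epsilon_k)\le\sum_{j\le k}\Big(54\cdot2^j+600\sqrt{nu_j}\,\log(1+1/u_j)\Big).
\end{equation}

Let $\Psi(A)=A\log(e+\sqrt n/A)$, so that $\Psi(A)\ge A$. If $4^j\le n$, then $4^j\le nu_j\le2\cdot4^j$, and hence $\sqrt{nu_j}\log(1+1/u_j)\le3\Psi(2^j)$. If $4^j>n$, then $u_j>1$, and the same expression is at most $\sqrt{n/u_j}\le2^j$. Since $\Psi(2^{-s}A)\le2^{-s}(1+s)\Psi(A)$ for $s\ge0$, the bound \eqref{eq:sum} yields
\begin{equation}\label{eq:psi}
\cL_i(12\epsilon_k)\le c\,\Psi(2^k).
\end{equation}

\medskip\noindent\emph{Part (i): choice of the level.} Given $\epsilon\in[n^{-1/2},1]$, let $\epsilon'=1/\lfloor1/\epsilon\rfloor$, which belongs to $\mathcal E\cap[\epsilon,2\epsilon]$. Put
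\[
K=N(\epsilon')/\epsilon'\in[1,N(\epsilon)/\epsilon],\qquad A=\sqrt{n\log(1+K^2/n)}>1/2 .
\]
Let $k\ge0$ be the least integer with $2^k\ge A$, or equivalently with $\sqrt{nu_k}\ge K$. The last level of the algorithm satisfies this inequality, so $k$ is one of its levels. We have $\epsilon_k\le\epsilon'\le2\epsilon$ and $A\le2^k\le2A$. Since $\cL_i$ is nonincreasing, \eqref{eq:psi} gives $\cL_i(24\epsilon)\le2c\,\Psi(A)$.

If $K\le\sqrt n$, then $K/\sqrt2\le A\le K$, so $\Psi(A)\le K\log(e+\sqrt{2n}/K)\le2\Phi(n,K)$. If $K\ge\sqrt n$, then $\sqrt{n/2}\le A\le\sqrt2\,\Phi(n,K)$, so $\Psi(A)\le3\Phi(n,K)$. Part (i) follows because $\Phi$ increases with $K$.

\medskip\noindent\emph{Part (ii).} Restore the time index, and let $\omega_t=\max\{\ghi_t-g_t,\,g_t-\glo_t\}$. Suppose that $E_t$ holds and $s\le t$. By \eqref{eq:delta}, $\omega_s\ge\epsilon$ implies $T_{s-1}\le\beta/\delta(\epsilon)$. Thus at most $1+\beta/\delta(\epsilon)$ selections up to period $t$ have $\omega_s\ge\epsilon$. If $\omega_t\ge a$, the total number of selections up to $t$ is also at most $1+\beta/\delta(a)$. Integrating over $\epsilon\in(0,1]$ gives
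\begin{equation}\label{eq:width}
E_t\text{ and }\omega_t\ge a\quad\Longrightarrow\quad\sum_{s\le t}y_s\omega_s\le V(a).
\end{equation}

Since $q_t(\lambda_t-\ghi_t)_+\le1/n$, the second term of \eqref{eq:charge} is at most $1/n+q_t\omega_t\one\{\omega_t\ge a\}$. Apply \eqref{eq:width} to the last period in which its premise holds. The expected total of these terms is then at most $1+V(a)$.

If the first term of \eqref{eq:charge} is positive, then, as above, $\glo_t\le U_t<\lambda_t<g_t-a$. Hence $\omega_t>a$. By \eqref{eq:width} and $\ghi_s-\glo_s\le2\omega_s$, every active level $j$ satisfies $2^j\le2V(a)$. By \eqref{eq:skip}, and \eqref{eq:low} at level $l$, the first term is at most
\[
\frac{q_t}4\sum_{j:\,2^j\le2V(a)}\gamma_j\eta_{t,j}^2 .
\]
Lemma~\ref{lem:forecast} bounds its expected total by $10\sum_{j:\,2^j\le2V(a)}2^j\le40V(a)$. As $V(a)\ge1$, we conclude that $\cL_i(a)\le42V(a)$.
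\end{proof}

\subsection{Theorem~\ref{thm:upper}}

\begin{proof}
Propositions~\ref{prop:dec} and~\ref{prop:arm}(ii) give $\E[R(n)]\le C+84mV(\Delta/4)\le85mV(\Delta/4)$. This proves (a).

For (c), take $a=24n^{-1/2}$ in Proposition~\ref{prop:dec} and $\epsilon=n^{-1/2}$ in Proposition~\ref{prop:arm}(i). Then
\[
\E[R(n)]\le49C\sqrt n+cm\,\Phi\big(n,\sqrt n\,N(n^{-1/2})\big).
\]
The last factor equals $\sqrt{n\log(eN(n^{-1/2}))}\ge\sqrt n$, which proves (c).

For (b), put $\epsilon=\Delta/100$. If $\epsilon\ge n^{-1/2}$, then $\cL_i(\Delta/4)\le\cL_i(24\epsilon)$, and the two propositions give $\E[R(n)]\le cm\,\Phi(n,N(\epsilon)/\epsilon)$. If $\epsilon<n^{-1/2}$, the same bound follows from (c), because $N(\epsilon)/\epsilon\ge\sqrt n\,N(n^{-1/2})$. Finally, $\Phi(n,100K)\le100\,\Phi(n,K)$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
All rewards are independent Bernoulli variables. There are $C$ reference arms with known mean $1/2$. Each of the other $m-C$ arms is a \emph{candidate} with an unknown type $h_i\in\{0,\dots,M\}$, where $1\le M\le\bar N-1$. We will specify sets of periods $G_0=\emptyset,G_1,\dots,G_M$. A candidate of type $h$ is \emph{good}, with mean $1/2+\Delta$, in the periods of $G_h$. It is \emph{bad}, with mean $1/2-\Delta$, in all other periods. Every such instance has gap $\Delta$.

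\medskip\noindent\emph{Realization as a COBRAH model.} Suppose that membership in the sets $G_h$ depends only on $t$ modulo $P$, where $P\le Q^{d_x/2}$. Below we use either $P=M\le\min\{n,\bar N\}$ or $P=n$. Identify $\cX$ with a product of complex unit discs. Give every arm the state
\[
x_t=\big(\exp(2\pi\sqrt{-1}\,Q^jt/P)\big)_{0\le j<d_x/2},
\]
which evolves by a fixed rotation. If $t\not\equiv t'\pmod P$, the distance $\sigma$ from $(t-t')/P$ to the nearest integer lies in $[Q^{-d_x/2},1/2]$. The largest $j<d_x/2$ with $Q^j\sigma\le1/2$ satisfies $Q^j\sigma\ge1/(2Q)$. Hence $\|x_t-x_{t'}\|\ge2\sin(\pi Q^j\sigma)\ge2/Q$.

Assign distinct points of $\{0,1/Q,\dots,1\}^{d_\theta}$ to the types, and one further point to the reference arms. Distinct pairs $(\theta,x_t)$ are then at distance at least $1/Q\ge2\Delta$, so the prescribed means are 1-Lipschitz on these pairs. Extend them to $\Theta\times\cX$ by McShane's formula $z\mapsto\min_{z'}\{g(z')+\|z-z'\|\}$, and truncate to $[1/2-\Delta,1/2+\Delta]$. The assumptions hold with $L_g=1$ and $L_f=3$.

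\medskip\noindent\emph{Reduction to one arm.} Let $F_i$ be the set of periods in which at most $C-1$ candidates other than $i$ are good. If $s$ candidates are good in a period, the optimal value is $C/2+\Delta\min\{s,C\}$. Thus each selected bad arm costs $\Delta$, and when $s\le C$ each omitted good arm costs a further $\Delta$. Summing over candidates gives $R(n)\ge\Delta\sum_iX_i$, where
\[
X_i=|\{t\notin G_{h_i}:y_{i,t}=1\}|+|\{t\in G_{h_i}\cap F_i:y_{i,t}=0\}| .
\]

We draw the types independently from a prior and bound the average regret. After conditioning on the other types, which determine $F_i$, let $\P_h$ be the law of the history when $h_i=h$. In either direction, the divergence between the Bernoulli laws with means $1/2\pm\Delta$ is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2$. By the chain rule, the divergence between $\P_0$ and $\P_h$, up to any stopping time, is at most $9\Delta^2$ times the expected number of selections of $i$ in $G_h$ up to that time. The expectation is taken under the first argument of the divergence.

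\medskip\noindent\emph{Periodic sets.} Let $M\le n$, and let $G_1,\dots,G_M$ be the residue classes modulo $M$ in $\{1,\dots,n\}$. Then $|G_h|\ge n/(2M)$. Put $\alpha=\frac12\min\{1,CM/m\}$. A type is 0 with probability $1-\alpha$ and is otherwise uniform on $\{1,\dots,M\}$. By Markov's inequality, for each $h\ge1$ we have $G_h\subseteq F_i$ with probability at least $1-m\alpha/(MC)\ge1/2$.

Fix such an $h$. Let $Y$ count the selections of $i$ in $G_h$, and put $x=\E_0Y$. The Bretagnolle--Huber inequality states that $\P(A)+\P'(A^c)\ge\frac12e^{-\KL(\P\|\P')}$ for every event $A$ \citep[Theorem~14.2]{ls}. The periods of $G_h$ therefore contribute to the conditional mean of $X_i$ at least
\begin{align*}
(1-\alpha)x+\frac\alpha M\E_h\big[|G_h|-Y\big]
&\ge\frac x4+\frac{\alpha|G_h|}{4M}\Big(\P_0\big(Y\ge\tfrac12|G_h|\big)+\P_h\big(Y<\tfrac12|G_h|\big)\Big)\\
&\ge\frac x4+\frac{\alpha n}{16M^2}e^{-9\Delta^2x}
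\ \ge\ \frac1{36\Delta^2}\log\Big(1+\frac{2\alpha\Delta^2n}{M^2}\Big).
\end{align*}
The last step uses $s+be^{-s}\ge\log(1+b)$ for $s,b\ge0$. Hence the average regret is at least
\begin{equation}\label{eq:periodic}
\frac{(m-C)M}{72\Delta}\log\Big(1+\min\Big\{1,\frac{CM}m\Big\}\frac{\Delta^2n}{M^2}\Big).
\end{equation}

If $K\le\sqrt n$, take $M=\bar N-1\ge\bar N/2$. The argument of the logarithm decreases with $M$, and $C\bar N\ge m$. So \eqref{eq:periodic} is at least
\[
\frac{(m-C)K}{144}\log(1+n/K^2)\ge\frac{m-C}{288}\,\Phi(n,K).
\]
If $K>\sqrt n$, take $M=\lfloor\Delta\sqrt n\rfloor\le\bar N-1$. The hypothesis $m\Phi\le Cn\Delta$ gives $\Delta\sqrt n\ge m/C>1$, so $M\ge\Delta\sqrt n/2\ge m/(2C)$. Then \eqref{eq:periodic} is at least $(m-C)\sqrt n\log(3/2)/144$.

\medskip\noindent\emph{Sparse sets: parameters.} It remains to treat $\kappa=K/\sqrt n\ge10^4\log^2(en)$. Put $L=\log\kappa>9$ and
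\[
M=\bar N-1,\quad M'=\lceil M/\sqrt\kappa\rceil,\quad\rho=\frac{\sqrt{L/n}}{100\Delta},\quad\nu=\lceil10\rho^2n\rceil,\quad\tau=\lfloor\rho n/2\rfloor .
\]
The hypothesis $m\Phi\le Cn\Delta$ gives $\rho\le C/(100m)$. Since $\Delta\le1/100$, we have $10\rho^2n=L/(1000\Delta^2)\ge10L$. Thus $10L\le\nu\le20\rho^2n\le\rho n/5$. Together with $M\ge\bar N/2$, these bounds give
\begin{equation}\label{eq:params}
\rho n\ge450,\quad\tau-\nu\ge\rho n/4,\quad\nu\ge20\rho\tau,\quad9\Delta^2\nu\le L/50,\quad\rho M\ge\kappa/100 .
\end{equation}

\medskip\noindent\emph{Sparse sets: construction.} Place each period in each of $G_1,\dots,G_M$ independently with probability $\rho$. Draw the types uniformly from $\{1,\dots,M\}$. Consider the following property.
\begin{quote}
(P) For every set $T$ of at most $\tau$ periods, fewer than $M'$ types $h$ satisfy $|T\cap G_h|\ge\nu$.
\end{quote}
For a fixed $T$ of size $\tau$, we have $\P(|T\cap G_h|\ge\nu)\le(e\rho\tau/\nu)^\nu\le e^{-1.9\nu}$. Also, $\binom M{M'}\le(e\sqrt\kappa)^{M'}\le e^{\nu M'/10}$. By \eqref{eq:params}, $\nu M'\ge\tau\sqrt\kappa/5\ge20\tau\log(en)$. A union bound shows that (P) fails with probability at most $n^\tau e^{-1.8\nu M'}\le1/100$.

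Given $t\in G_{h_i}$, any other candidate is good in period $t$ with probability at most $\rho+1/M\le2\rho$. Markov's inequality therefore gives $\E|G_{h_i}\setminus F_i|\le\rho n\cdot2\rho m/C\le\rho n/50$. Hence $|G_{h_i}\setminus F_i|\ge\rho n/5$ with probability at most $1/10$. By Chebyshev's inequality, $|G_{h_i}|\le0.7\rho n$ with probability at most $1/40$. Thus $|G_{h_i}\cap F_i|\ge\tau$ with probability at least $7/8$.

By averaging, we can fix sets $G_1,\dots,G_M$ that satisfy (P) and for which
\begin{equation}\label{eq:free}
\P\big(|G_{h_i}\cap F_i|\ge\tau\big)\ge3/4
\end{equation}
under the prior. By symmetry this holds for every candidate. The sets do not depend on the policy.

\medskip\noindent\emph{Sparse sets: information bound.} Condition on the other types. Let $A_h$ be the event that at least $\nu$ of the first $\tau$ selections of arm $i$ fall in $G_h$, counting all selections if there are fewer than $\tau$. By (P),
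\[
\pi_0:=\frac1M\sum_{h=1}^M\P_0(A_h)\le\frac{M'-1}M\le\kappa^{-1/2}.
\]
The event $A_h$ is determined by the history stopped at the $\nu$th selection of $i$ in $G_h$, or at period $n$ if there is no such selection. On that history, $\KL(\P_h\|\P_0)\le9\Delta^2\nu\le L/50$.

Put $\pi_1=M^{-1}\sum_{h=1}^M\P_h(A_h)$. Data processing and joint convexity of the divergence give
\[
\frac L{50}\ge\KL\big(\mathrm{Ber}(\pi_1)\,\|\,\mathrm{Ber}(\pi_0)\big)\ge\frac{\pi_1L}2-\log2 .
\]
As $L>9$, this yields $\pi_1\le1/5$.

Suppose that $A_{h_i}$ fails and $|G_{h_i}\cap F_i|\ge\tau$. If arm $i$ is selected at least $\tau$ times, then at least $\tau-\nu$ of its selections are bad. Otherwise it is selected fewer than $\nu$ times in $G_{h_i}$, so it is omitted in at least $\tau-\nu$ periods of $G_{h_i}\cap F_i$. In both cases $X_i\ge\tau-\nu\ge\rho n/4$. By \eqref{eq:free}, this happens with probability at least $3/4-1/5>1/2$. The average regret is therefore at least
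\[
\frac{(m-C)\Delta\rho n}8=\frac{(m-C)\sqrt{nL}}{800}\ge\frac{m-C}{800\sqrt2}\,\Phi(n,K).\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, from \eqref{eq:cover} and the remark after it, and from $\Phi(n,K)\le K\log(en)$ for $K\ge1$. Enlarging the sets $\cZ_i$ to $\Theta\times\cX$ keeps all the hard instances of Theorem~\ref{thm:lower}. These models have $D^2=d_\theta+2d_x\le2d$.

For (i), take $\Delta=n^{-1/3}$, $d_x=8$, $d_\theta=d-8$, and $\bar N=Q^{d_\theta}$. For large $n$ we have $Q^4\ge n$ and $n^{d_\theta/12}\le K/\sqrt n\le n^{d_\theta}$. All conditions of Theorem~\ref{thm:lower} then hold, with $K\ge10^4\sqrt n\log^2(en)$. Since $d_\theta\ge d/9$, we have $\Phi(n,K)\ge\sqrt{dn\log(n)/108}$.

For (ii), take $d_x=2d_\theta$, $\bar N=Q^{d_\theta}$, and $n\ge K^4$. Then $K\le\sqrt n$ and $\Phi(n,K)\ge K\log(n)/4$.

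For (iii), use the construction of (ii) with $m=2$, $C=1$, and $d_\theta=4$. Every policy has regret at least $c'\Delta^{-5}\log n$ on some instance. The two arms have the same dynamics, and their means differ by $\Delta$ in every period. Pinsker's inequality gives $\delta_{\min}\ge2\Delta^2$. All other constants in \eqref{eq:old} are bounded independently of $\Delta$, so its right side is $O(\Delta^{-4}\log n)$. This is a contradiction for small $\Delta$.
\end{proof}

\end{document}
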